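# Identifiability of Latent Features under the Phylogenetic Indian Buffet Process: Outgroups and a Three-Quarter Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian latent feature model, the data depend on the binary feature matrix $Z$ only through the similarity matrix $ZZ^T$. We ask whether a matrix drawn from the Indian buffet process (IBP) or the phylogenetic Indian buffet process (pIBP) is determined by its similarity matrix. For a fixed or gamma distributed mass parameter, we give a necessary and sufficient condition that covers every sequence of trees. The features are identifiable with probability tending to one exactly when the fifth largest column weight in the pIBP probability mass function tends to zero. Geometrically, the only obstruction is an outgroup of bounded length with three separate lineages. We then let the mass parameter $\alpha$ grow with the number of objects $p$. An IBP draw is identifiable with probability tending to one exactly when $\alpha=o(p^{3/4})$. Its features with at least $m\ge3$ objects lose identifiability at $\alpha\asymp p^{1-1/(2m-2)}$, and we find the limiting probabilities at all these thresholds. Given enough observations, the posterior nevertheless recovers the whole matrix whenever $\alpha=o(p/\log p)$.

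## 1 Introduction

A latent feature model describes $p$ objects by a binary matrix $Z_{p\times K}$, whose $k$-th column lists the objects that possess feature $k$. The IBP (Griffiths and Ghahramani, 2011) is a prior on $Z$ that leaves $K$ unspecified. The pIBP (Miller et al., 2008) also relates the objects through a tree. In applications, the individual columns are interpreted, for example as molecular subgroups of patients.

The posterior contraction theory for this model concerns a different quantity. Chen et al. (2016) obtained rates for $ZZ^T$, and Li et al. (2019) improved them under a sparsity condition. Li et al. (2019) also derived the probability mass function (pmf) of the pIBP. They left the estimation of $Z$ open, because different feature matrices can have the same similarity matrix. This suggests a question about the priors themselves: *for which trees does the pIBP put its mass on matrices that are determined by $ZZ^T$?*

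Existing uniqueness results do not answer it. Ambiguous examples go back to Whitney (1932); see also Kirkland (2018). Kueng and Tropp (2021) proved uniqueness, even with unknown feature weights, under a Schur independence condition that forces $K=O(\sqrt p)$. Chen et al. (2022) recovered $Z$ in polynomial time when its rows are independent and uniform with a fixed number of ones. Bresler et al. (2024, 2025) studied recovery thresholds for random hypergraphs, in which all columns have one known size. For the related factorization with unrestricted loadings, Suzuki et al. (2018) studied equivalent solutions. Gu et al. (2026) proved identifiability in that setting when each feature has an object possessing that feature alone. A pIBP draw fits none of these settings in general. Its columns range from singletons to a positive fraction of the objects, and the tree can make them nested or equal.

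We answer the question for all trees. Large total edge length is not sufficient, even under the leaf-edge condition of Li et al. (2019). For example, adding two outgroup leaves to a large star-shaped clade preserves identifiability, whereas adding three leaves an ambiguity that no sample size can resolve. For the IBP with growing mass, we find that the rarest features are the first to become ambiguous. Uniqueness is always among all binary factorizations, with no constraint on the number or sizes of the columns.

Two known ideas enter the proofs. The first is that an integer vector of length one is a signed coordinate vector, which is used for graph reconstruction by Wang and Xu (2006), among others. The second is the bound of Odlyzko (1988), applied modulo primes as in Nguyen and Paquette (2020). The main new step is Lemma 3, which confines the ambiguous columns to a bounded family of sets, uniformly over all trees.

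Section 2 specifies the model and the priors. Section 3 states the identifiability results, and Section 4 gives their consequence for the posterior. Section 5 contains examples and Section 6 a discussion. The proofs are in the supplement.

## 2 Notation and Probability Framework

### 2.1 Notation

Write $[p]=\{1,\dots,p\}$. We identify a column with the set $A\subseteq[p]$ on which it equals one, and call $|A|$ its size. Zero columns are dropped and column order is ignored. A feature matrix is thus a finite multiset of nonempty sets. A *factorization* of $M$ is a feature matrix $Y$ with $YY^T=M$. The abbreviation w.h.p. means with probability tending to one.

### 2.2 Latent Feature Model

As in Li et al. (2019), the loadings and errors are standard normal. With the loadings integrated out, the rows of the data matrix $X_{n\times p}$ satisfy

$$x_1^T,\dots,x_n^T\mid Z\ \overset{i.i.d.}{\sim}\ N_p(0,\,ZZ^T+I_p).\tag{1}$$

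### 2.3 Prior Distributions Based on IBP and pIBP

Let $\mathcal T$ be a rooted tree with positive edge lengths and leaf set $[p]$. Every leaf is at distance one from the root, and every interior node other than the root has at least two children. The *height* of a point is its distance to the leaves below it. The leaves below a non-root node form a *clade*, and the edge above that node is its *stem*. Single leaves are clades. For $R\subseteq[p]$, let $S(R)$ be the length of the union of the paths from the root to $R$.

Given a *rate* $\pi\in(0,1)$, place mutations on $\mathcal T$ by a Poisson process of intensity $\gamma=-\log(1-\pi)$. Let $P_\pi$ be the law of the set of leaves lying below a mutation. Each leaf belongs to this set with probability $\pi$.

Under the pIBP with mass $\alpha$, the pairs $(\pi,A)$ of rates and nonempty columns form a Poisson process of intensity $\alpha\pi^{-1}P_\pi(A)\,d\pi$. The multiplicities $N_A$ are therefore independent, with

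$$N_A\sim\mathrm{Poisson}(\alpha\lambda(A)),\qquad \lambda(A)=\int_0^1P_\pi(A)\,\pi^{-1}d\pi\le1 .\tag{2}$$

This is the pmf of Li et al. (2019) with the column order forgotten. The *pIBP mixture* takes $\alpha\sim\mathrm{Gamma}(1,1)$.

The IBP is the case in which all leaves are children of the root. Its weights are

$$\lambda(A)=\frac1{l\binom pl},\qquad l=|A|.\tag{3}$$

We also use the tree $\mathcal T_{p,r}$. It has $r$ *outgroup* leaves attached to the root, and $p-r\ge2$ *ingroup* leaves attached to one node of height $1/2$.

## 3 Identifiability of the Latent Feature Matrix

**Definition 1 (Identifiability).** A matrix $Z$ is *identifiable* if it is the only factorization of $ZZ^T$. For $Z$ drawn from the prior, let

$$P_{\rm id}=P(Z\text{ is identifiable}),\qquad P_{\rm rec}=\max_g P\big(g(ZZ^T)=Z\big),$$

where the maximum is over all functions $g$. Clearly $P_{\rm id}\le P_{\rm rec}$.

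### 3.1 Identifiability under the Outgroup Condition

**Definition 2 (Outgroup Index).** A possibly empty set $D\subseteq[p]$ is *$k$-simple* if $S(D^c)\le k$ and $D$ is a union of at most $k$ clades with stems of length at least $1/k$.

The *outgroup index* $\kappa(\mathcal T)$ is the least positive integer $k$ for which there exist

- a $k$-simple set $D$, and
- three pairwise disjoint clades with stems of length at least $1/k$, none contained in $D$.

If there is no such $k$, then $\kappa(\mathcal T)=\infty$.

A small index means that a few cuts along long edges leave a tree of bounded length that still has three separate lineages.

Three lemmas connect this index with identifiability. Call column $k$ of $Z$ *free* if $Z^Tu=\mathbf e_k$ for some $u\in\mathbb Z^p$, where $\mathbf e_k$ is the $k$-th coordinate vector. The columns that are not free form the *core* of $Z$.

**Lemma 1.** *A free column of $Z$ occurs exactly once in every factorization of $ZZ^T$. No two rows of the core differ in exactly one entry.*

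Deleting any collection of free columns thus gives a bijection between the factorizations before and after the deletion. In particular, $Z$ is identifiable if and only if its core is.

**Lemma 2.** *For each $k$ there is $c_k>0$ such that every nonempty $k$-simple set has $\lambda(A)\ge c_k$. For each $\epsilon>0$ there is $k$ such that every set with $\lambda(A)\ge\epsilon$ is $k$-simple. These constants do not depend on the tree.*

**Lemma 3.** *For all $\alpha,\theta>0$ there is $k=k(\alpha,\theta)$ with the following property. Every tree has a nonrandom family of at most $k$ sets, all $k$-simple, that contains every core column of a pIBP draw of mass $\alpha$ with probability at least $1-\theta$.*

We now state the main theorem. Let $\lambda_{(5)}(\mathcal T)$ be the fifth largest of the $2^p-1$ weights in (2), counted with multiplicity. Set it to zero if $p\le2$.

**Theorem 1.** *Consider any sequence of trees, and either the pIBP with fixed $\alpha>0$ or the pIBP mixture. The following are equivalent:*

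1. $P_{\rm id}\to1$;
2. $P_{\rm rec}\to1$;
3. $\lambda_{(5)}(\mathcal T)\to0$;
4. $\kappa(\mathcal T)\to\infty$.

**Remark 1.** Li et al. (2019) assume that all leaf edges have length at least $\eta_0>0$. Then $\eta_0|R|\le S(R)\le|R|$. In this class, $\kappa$ is bounded exactly when boundedly many clades, with stems bounded below, cover all but $r$ leaves for some bounded $r\ge3$.

### 3.2 Identifiability under a Growing Mass Parameter

For fixed $\alpha$, the expected number of features is $O(\log p)$. To allow more features, let $p\to\infty$ and let $\alpha=\alpha_p$ be deterministic.

**Theorem 2.** *Suppose that $Z$ follows the IBP.*

1. *If $\alpha/p^{3/4}\to c\in[0,\infty)$, the number of factorizations of $ZZ^T$ converges in distribution to $2^Y$, where $Y\sim\mathrm{Poisson}(c^4/3)$. If $\alpha/p^{3/4}\to\infty$, then $P_{\rm id}\to0$. Hence $P_{\rm id}\to1$ if and only if $\alpha=o(p^{3/4})$.*

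2. *Fix $m\ge4$ and suppose that $\alpha/p^{1-1/(2m-2)}\to c\in[0,\infty]$. The probability that all factorizations of $ZZ^T$ have the same columns of size at least $m$ converges to*
$$\exp\left\{-\frac{c^{2m-2}}{(m-2)!}\right\}.$$

3. *If $\alpha=o(p/\log p)$, then $P_{\rm rec}\to1$. If $\liminf\alpha/p>0$, then $\limsup P_{\rm rec}<1$.*

**Remark 2.** The obstruction at $p^{3/4}$ is a triple together with its three singletons, which can be exchanged for its three pairs. Deleting columns preserves identifiability. The threshold is therefore unchanged if all columns larger than some $s_p\ge3$ are removed. For $s_p=o(p)$, the resulting matrices are sparse in the sense of Li et al. (2019), so that condition does not prevent the ambiguity.

**Remark 3.** By (3), the prior odds of the triple and its singletons against the three pairs are asymptotic to $2\alpha$. This explains why recovery can outlast identifiability when $\alpha$ grows, although the two are equivalent in Theorem 1.

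No tree with long leaf edges improves on the exponent $3/4$, and an outgroup can lower it to any smaller positive value.

**Theorem 3.** *Suppose that $Z$ follows the pIBP and $p\to\infty$.*

1. *If all leaf edges have length at least a fixed $\eta_0>0$ and $\alpha/p^{3/4}\to\infty$, then $P_{\rm id}\to0$.*

2. *Let $\mathcal T=\mathcal T_{p,r}$ with $r\to\infty$. If $\alpha=o(\min\{r/\log r,\ p^{3/4}\})$, then $P_{\rm id}\to1$. If $\alpha/(r\log r)\to\infty$, then $P_{\rm rec}\to0$.*

For $r=\lfloor p^\beta\rfloor$ with $0<\beta<1$, the identifiability threshold thus has exponent $\min\{\beta,3/4\}$.

## 4 Posterior Inference on the Feature Matrix

Let the true matrix $Z^*$ be drawn from one of the priors above, and generate $X$ from (1). Let $\Pi(\cdot\mid X)$ be the posterior under the same prior, and let $\bar\alpha$ be the prior mean of $\alpha$.

**Corollary 1.** *For every $n$, we have $E[\Pi(Z=Z^*\mid X)]\le P_{\rm rec}$. Conversely, if $P_{\rm rec}\to1$ and*

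$$\frac{n}{(1+\bar\alpha)^2\log^3(p+1)}\to\infty,$$

*then $E[\Pi(Z=Z^*\mid X)]\to1$.*

This gives a dichotomy for the pIBP mixture. If $\kappa(\mathcal T)\to\infty$, a sample of size $n\gg\log^3(p+1)$ recovers every feature of a typical prior draw. If $\kappa(\mathcal T)$ is bounded, every estimator fails with probability bounded away from zero, whatever the sample size.

## 5 Examples

**Star and two-group trees.** For the IBP, a union of at most $k$ clades misses at least $p-k$ leaves, so $\kappa\ge p/2$. Next consider the tree of Chen et al. (2016), with two equal groups and fixed edge lengths. A union of at most $k$ clades either equals $[p]$ or misses at least $p/2-k$ leaves. In both cases $\kappa\to\infty$ as $p\to\infty$, and Theorem 1 gives identifiability.

**Two or three outgroup leaves.** Consider $\mathcal T_{p,r}$ with $r$ fixed. For fixed $k$ and large $p$, every $k$-simple set contains the ingroup. Hence $\kappa\to\infty$ if $r\le2$, whereas $\kappa\le r$ if $r\ge3$. For $r=3$, the ambiguity is between

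$$\begin{pmatrix}1&1&1&1\\1&1&0&0\\1&0&1&0\\1&0&0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&1&1&1\\0&1&1&0\\0&1&0&1\\0&0&1&1\end{pmatrix},$$

where the first row is repeated for every ingroup object. All eight columns have weights bounded below uniformly in $p$. This tree has total length at least $p/2$ and satisfies the leaf-edge condition with $\eta_0=1/2$.

## 6 Conclusion and Discussion

We have (1) characterized the trees for which pIBP features are identifiable, (2) found the sharp identifiability thresholds of the IBP, and (3) shown that posterior recovery extends beyond identifiability when the mass grows.

Several questions remain open. Theorem 2 locates the loss of recovery only between $p/\log p$ and $p$, and the outgroup threshold in Theorem 3 is determined only up to logarithmic factors. Corollary 1 averages over the prior, and we do not claim that its sample size is optimal. The results assume known variances and do not provide an efficient factorization algorithm.

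## Supplementary Materials

### S1 Preparatory Facts and Proof of Lemma 1

We use the Mecke formula (Last and Penrose, 2017, Chapter 4). For a Poisson process $\Xi$ of intensity $\nu$ and a function $f\ge0$, it states that

$$E\sum_{x\in\Xi}f(x,\Xi\setminus x)=\int Ef(x,\Xi)\,\nu(dx).$$

Iterating it gives the expected numbers of tuples of distinct points. We also use four facts about the pIBP with mass $\alpha$.

**(F1)** The mean number of columns meeting a nonempty set $R$ is at most
$$\alpha\int_0^1\min\{1,S(R)\pi\}\,\pi^{-1}d\pi=\alpha(1+\log S(R)).$$

**(F2)** The mean number of columns of rate below $\pi$ that contain a given object is $\alpha\pi$.

**(F3)** Suppose two leaves have a common ancestor of height $h$. The mean number of columns containing exactly one of them is at most $\alpha\int_0^12\gamma h\,\pi^{-1}d\pi\le4\alpha h$.

**(F4)** The quantities $P_{\rm id}$, $P_{\rm rec}$ and the probability in Theorem 2(2) are nonincreasing in $\alpha$. Indeed, increasing $\alpha$ adds independent columns, and an ambiguity persists when columns are added. A recovery rule for the larger mass gives one for the smaller mass by simulating the extra columns. Randomizing a rule cannot raise its success probability above $P_{\rm rec}$.

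*Proof of Lemma 1.* Suppose that $Z^Tu=\mathbf e_k$ with $u\in\mathbb Z^p$, and that $YY^T=ZZ^T$. The integer vector $Y^Tu$ has length one, so it equals $\pm\mathbf e_l$ for some $l$. Hence

$$Z\mathbf e_k=ZZ^Tu=YY^Tu=\pm Y\mathbf e_l.$$

Both columns are nonzero and nonnegative, so the sign is positive. A second copy of this column in $Y$ would give a second nonzero entry of $Y^Tu$.

Suppose that two rows of the core differ only in column $k$. The difference of the corresponding rows of $Z$ is $\pm\mathbf e_k$ plus an integer combination of coordinate vectors of free columns. Those vectors lie in the lattice generated by the rows of $Z$. So does $\mathbf e_k$, contradicting that column $k$ is in the core. ∎

### S2 Proof of Lemma 2

Let $A$ be nonempty and $k$-simple. It is obtained if each of its defining stems has a mutation and the paths to $A^c$ have none. Thus

$$P_\pi(A)\ge e^{-\gamma k}(1-e^{-\gamma/k})^k.$$

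Integrating in (2) gives $c_k>0$.

Conversely, suppose that $\lambda(A)\ge\epsilon$. Since $P_\pi(A)\le\pi$, there is $\pi\in[\epsilon/4,1-\epsilon/4]$ with $P_\pi(A)\ge\epsilon':=\epsilon^2/8$. Fix this $\pi$. Below, "bounded" means bounded in terms of $\epsilon$ alone.

Removing the paths to $A^c$ leaves edge-disjoint subtrees $\mathcal T_1,\dots,\mathcal T_b$, each consisting of a stem and everything below it. Let $F_i$ be the probability that the mutations in $\mathcal T_i$ cover all its leaves. Then

$$P_\pi(A)=e^{-\gamma S(A^c)}\prod_{i=1}^bF_i,\qquad \epsilon'\le F_i\le\pi.$$

Hence $S(A^c)$ and $b$ are bounded.

Put $\eta=\epsilon'/(2\gamma)$. If the top of $\mathcal T_i$ has height $h$, then $F_i\le\gamma h$, so $h\ge2\eta$. Let $N$ be the number of points of $\mathcal T_i$ at distance $\eta$ from its top. From each such point, fix a path down to a leaf. These paths are disjoint, so all of them carry a mutation with probability at most $\pi^N$. Otherwise, covering the leaf of the first unmutated path requires a mutation on the segment of length $\eta$ above that path. Therefore

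$$\epsilon'\le F_i\le\pi^N+\gamma\eta=\pi^N+\epsilon'/2,$$

and $N$ is bounded.

The path from the top to any of the $N$ points has at most $N-1$ nodes in its interior, because each such node branches toward another of these points. It therefore runs along an edge of length at least $\eta/N$. The clades of these edges together form the leaf set of $\mathcal T_i$. Thus $A$ is a union of boundedly many clades with stems bounded below. ∎

### S3 Proof of Lemma 3

Given $A\subseteq[p]$, call a node *mixed* if the leaves below it meet both $A$ and $A^c$. Let $c(v)$ be the number of children of $v$, and define

$$b(A)=\sum_{v\text{ mixed}}(c(v)-1).$$

Label the root and every child of a mixed node as inside $A$, outside $A$ or mixed. Read in depth-first order, these labels determine $A$. There are at most $2b(A)+2$ of them. Consequently, in every tree,

$$\#\{A:b(A)\le m\}\le3^{2m+3}.\tag{S1}$$

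We first show that columns with large $b(A)$ are usually free.

**Lemma 4.** *Fix $\alpha>0$ and $\delta\in(0,1/2)$. Let $Z$ follow the pIBP, and let $A\sim P_\pi$ be independent of $Z$. As $m\to\infty$,*

$$P\big(b(A)>m\text{ and }A\text{ is not free in }(Z,A)\big)\to0,$$

*uniformly over all trees and all $\pi\in[\delta,1-\delta]$.*

*Proof.* Let $I_j$ be the part of the path from the root to leaf $j$ that is not on the paths to leaves $1,\dots,j-1$. Let $h_j$ be its length, which is also the height of its top node. Call $j$ *live* if the mutation process generating $A$ has no mutation above that top node. Put

$$W=\sum_{j\text{ live}}h_j,\qquad \Lambda=\sqrt m.$$

**Case $W<\Lambda$.** A node $v$ is the top of at least $c(v)-1$ segments, and a mixed node has no mutation above it. If $b(A)>m$, some mixed node therefore has height below $1/\Lambda$. Choose leaves $i\in A$ and $j\notin A$ below it, without reference to $Z$. If no column of $Z$ separates $i$ from $j$, the difference of these two rows shows that $A$ is free. By (F3), this case contributes at most $4\alpha/\Lambda$.

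**Case $W\ge\Lambda$.** Define

$$J=\Big\{j\text{ live}:\sum_{i<j,\ i\text{ live}}h_i<\Lambda\Big\}.$$

We always have $\sum_{j\in J}h_j\le\Lambda+1$. In the present case, this sum is at least $\Lambda$.

The path to a live leaf $j$ is contained in the segments of live leaves $i\le j$. Hence $S(J)\le\Lambda+1$. Let $d-1$ be the number of columns of $Z$ meeting $J$. Since $J$ is independent of $Z$, (F1) gives

$$Ed\le1+\alpha(1+\log(\Lambda+1)).$$

Let $\mathcal L_j$ be the lattice generated by the rows of $(Z,A)$ indexed by $J\cap[j]$, with $\mathcal L_0=\{0\}$. Let $\xi_j$ indicate that $\mathcal L_j\ne\mathcal L_{j-1}$. Consider the covolume of $\mathcal L_j$ in its span, which starts at one and is always at least one. The rank increases at most $d$ times, and each increase multiplies the covolume by at most $\sqrt d$. Every other change divides the covolume by at least two. Thus

$$\sum_j\xi_j\le d+\tfrac d2\log_2d\le d^2.\tag{S2}$$

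Now condition on $Z$ and reveal the mutations on $I_1,I_2,\dots$ in order. Let $\mathbf e$ be the coordinate vector of column $A$, and put $J'=\{j\in J:\mathbf e\notin\mathcal L_{j-1}\}$. Whether $j\in J'$ is known before $I_j$ is revealed.

For $j\in J'$, the two possible values of row $j$ differ by $\mathbf e$, so at least one lies outside $\mathcal L_{j-1}$. Their conditional probabilities are $1-(1-\pi)^{h_j}$ and $(1-\pi)^{h_j}$, both at least $\delta h_j$. The conditional mean of $e^{-\xi_j}$ is therefore at most $1-(1-e^{-1})\delta h_j\le e^{-\delta h_j/2}$. Iterating gives

$$E\exp\Big\{\sum_{j\in J'}(\delta h_j/2-\xi_j)\Big\}\le1.$$

If $A$ is not free, then $J'=J$. If in addition $W\ge\Lambda$ and $d^2\le\delta\Lambda/4$, the exponent is at least $\delta\Lambda/4$ by (S2).

Apply Markov's inequality to this exponential and to $d$. Together with the first case, the probability in the lemma is at most

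$$\frac{4\alpha}{\Lambda}+e^{-\delta\Lambda/4}+\frac{2+2\alpha(1+\log(\Lambda+1))}{\sqrt{\delta\Lambda}},$$

which tends to zero. ∎

*Proof of Lemma 3.* Choose $\delta<1/2$ with $2\alpha\delta\le\theta/4$ and $2\alpha^2\delta\le\theta/4$. Let $\mathcal A$ be the algebra of sets generated by $\{A:b(A)\le m\}$, where $m$ is chosen below. By (S1), $|\mathcal A|$ is bounded in terms of $m$ alone. For each $A\notin\mathcal A$, fix leaves $i(A)\in A$ and $j(A)\notin A$ in the same atom of $\mathcal A$.

Each of the following events has probability at most $\theta/4$.

1. Some column has rate above $1-\delta$. The mean number of such columns is at most $2\alpha\delta$.

2. Some core column outside $\mathcal A$ has rate in $[\delta,1-\delta]$. The bound holds for a large enough $m=m(\alpha,\theta)$, by Lemma 4 and the Mecke formula.

3. Some column $A\notin\mathcal A$ has rate $\pi<\delta$, and a column of smaller rate contains $i(A)$ or $j(A)$. By (F2), the probability is at most $\int_0^\delta\alpha\pi^{-1}\cdot2\alpha\pi\,d\pi=2\alpha^2\delta$.

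4. Some $A\in\mathcal A$ with $\lambda(A)<\theta/(4\alpha|\mathcal A|)$ occurs as a column. The bound follows from (2).

Suppose that none of these events occurs. Any core column outside $\mathcal A$ then has rate below $\delta$. If there are such columns, let $A$ be the one with the largest rate. Rows $i(A)$ and $j(A)$ agree on every column in $\mathcal A$, and both vanish on every column of smaller rate. These two rows of the core differ only in column $A$, contradicting Lemma 1.

Every core column thus belongs to $\mathcal A$ and has weight at least $\theta/(4\alpha|\mathcal A|)$. Lemma 2 completes the proof. ∎

### S4 Proof of Theorem 1

Condition 1 implies condition 2. We show that conditions 2 and 3 both fail if condition 4 fails, and that condition 4 implies conditions 1 and 3.

**Step 1 (A bounded index creates ambiguity).** Suppose that $\kappa\le k$ along a subsequence. Take $D$ and clades $C_1,C_2,C_3$ as in Definition 2. For $I\subseteq\{1,2,3\}$, put $D_I=D\cup\bigcup_{i\in I}C_i$.

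These eight sets are distinct and $(k+3)$-simple, and at least seven are nonempty. Lemma 2 gives $\lambda_{(5)}\ge c_{k+3}$, so condition 3 fails.

Each entry of $\mathbf 1_{D_I}\mathbf 1_{D_I}^T$ depends on at most two of the three indicators of $i\in I$. Hence

$$\sum_{|I|\text{ odd}}\mathbf 1_{D_I}\mathbf 1_{D_I}^T=\sum_{|I|\text{ even}}\mathbf 1_{D_I}\mathbf 1_{D_I}^T.$$

Condition on $\alpha$ and on the multiplicities of all other sets. Consider the outcome in which each odd $D_I$ occurs once and no even one occurs. Consider also the reverse outcome, ignoring $D_\emptyset$ if it is empty. By (2), each has probability at least $e^{-8\alpha}\min\{1,\alpha c_{k+3}\}^4$. They give the same similarity matrix, so every rule errs on at least one. Averaging over $\alpha$ shows that condition 2 fails.

**Step 2 (A large index allows only four simple sets).** Let $\mathcal F$ be a nonempty family of at most $k$ sets, all $k$-simple, and suppose that $\kappa>8k^4$. We claim that there is a partition $[p]=D\cup B_1\cup B_2$, with possibly empty parts, such that

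$$\mathcal F\subseteq\{D,\ D\cup B_1,\ D\cup B_2,\ [p]\}.\tag{S3}$$

Let $D=\bigcap_{A\in\mathcal F}A$. Let $\mathcal C$ be the collection of at most $k^2$ clades defining the members of $\mathcal F$. Clades are nested or disjoint. For any leaf of $D$, the smallest clade of $\mathcal C$ containing it is therefore contained in $D$. Since also $S(D^c)\le k^2$, the set $D$ is $k^2$-simple.

It suffices to show that the leaves of $D^c$ have at most two membership patterns in $\mathcal F$. Suppose that three of them have distinct patterns. Any two are separated by a clade in $\mathcal C$, so their common ancestors have height at least $1/k$.

Let $a$ be one of the three leaves. Consider the nodes above $a$ with height in $(1/(2k),1/k)$. Choose for each a child off the path to $a$. The clades of these children are disjoint, and each is of one of two kinds.

- It meets $D^c$. The side branch then contributes at least $1/(2k)$ to $S(D^c)$, so there are at most $2k^3$ of this kind.
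- It lies in $D$. It then contains a clade of $\mathcal C$, because every strictly larger clade contains $a\notin D$. There are at most $k^2$ of this kind.

The stretch between heights $1/(2k)$ and $1/k$ is thus cut into at most $3k^3+1\le4k^3$ pieces. So some edge above $a$ has length at least $1/(8k^4)$ and a lower endpoint of height below $1/k$.

Doing this for all three leaves gives three disjoint clades, none contained in $D$. Hence $\kappa\le8k^4$, a contradiction. This proves (S3).

**Step 3 (Conclusion).** Assume that $\kappa\to\infty$. For fixed $\epsilon>0$, five sets of weight at least $\epsilon$ would eventually contradict Lemma 2 and (S3). So condition 3 holds.

A matrix whose columns all lie in the right side of (S3) is identifiable. To see this, let $M$ be its similarity matrix. In any factorization, $M_{ii}-M_{ij}$ counts the columns containing $i$ but not $j$. This number vanishes if $i$ and $j$ lie in the same part, or if $j\in D$. Every factorization therefore uses only the sets listed in (S3).

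For $i\in B_1$ and $j\in B_2$, the multiplicities of $[p]$, $D\cup B_1$ and $D\cup B_2$ are $M_{ij}$, $M_{ii}-M_{ij}$ and $M_{jj}-M_{ij}$. If only one of $B_1,B_2$ is nonempty, a diagonal entry in that part gives the multiplicity of $[p]$. If $D\neq\emptyset$, a diagonal entry in $D$ gives the total number of columns, and hence the multiplicity of $D$.

Lemmas 1 and 3 now give $\liminf P_{\rm id}\ge1-\theta$ for every fixed $\alpha$ and $\theta$. This proves condition 1 for fixed $\alpha$. Dominated convergence gives it for the mixture. ∎

### S5 Proof of Theorem 2

We begin with two preparatory lemmas. Write $\delta_r=20(\log r)/r$.

**Lemma 5.** *Let $Z$ be a fixed binary matrix with $r\ge10$ rows and $K\le r/4$ columns. Let $z$ have independent Bernoulli entries with success probabilities in $[\delta_r,1-\delta_r]$. Then $z$ is free in $(Z,z)$ with probability at least $1-2r^{-2}$.*

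*Proof.* Over any field, $t$ independent linear equations determine $t$ coordinates of $z$ from the others. They therefore hold with probability at most $(1-\delta_r)^t$. For $t\ge r/5$, this is at most $r^{-4}$.

Divide the rows into two halves. For $i=1,2$, let $\mathcal K_i$ be the lattice of integer vectors $u$ supported on half $i$ with $Z^Tu=0$. Each has rank at least $(r-1)/2-r/4\ge r/5$.

By Cramer's rule, $\mathcal K_1$ is spanned over $\mathbb Q$ by integer vectors with entries of absolute value at most $K!$. Except with probability $r^{-4}$, one of them satisfies

$$0<|u^Tz|\le rK!\le2^{r^2}.$$

Condition on the first half of $z$ and fix such a $u$. The integer $u^Tz$ has at most $r^2$ prime factors.

The lattice $\mathcal K_2$ is a direct summand of $\mathbb Z^r$, so a basis of it stays independent modulo every prime. For each of these prime factors, the probability that it divides $v^Tz$ for all $v\in\mathcal K_2$ is at most $r^{-4}$.

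Except with total probability $(1+r^2)r^{-4}$, the integers $w^Tz$ for $w\in\mathcal K_1+\mathcal K_2$ thus have greatest common divisor one. Some such $w$ then has $w^Tz=1$, and $z$ is free. ∎

The *incidence graph* of a feature matrix joins each column to its objects. Write $N_i$ for the multiplicity of the singleton $\{i\}$.

A *split* of a set $A$ with $|A|\ge3$ is a family of proper subsets, each of size at least two, that covers every pair in $A$ exactly once. Its *cost* at $i\in A$ is the number of members containing $i$, minus one. A column is *splittable* if it has a split whose cost at each $i$ is at most $N_i$. The inequality in the second part of the next lemma is known (Davoodi et al., 2016), and we include its short proof.

**Lemma 6.**

1. *Suppose that the incidence graph of $Z$ is a forest. The factorizations of $ZZ^T$ are exactly those obtained by replacing some columns by splits, with total cost at most $N_i$ at each $i$, and deleting as many copies of $\{i\}$ as that cost.*

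2. *The costs of a split of an $l$-set sum to at least $2l-3$. The cost vectors attaining this bound are exactly the permutations of $(l-2,1,\dots,1)$.*

*Proof.* In a forest, each pair of objects lies in at most one column. Let $B$ be a column of any factorization, and let $i,j\in B$ be distinct. Let $A$ be the column of $Z$ containing $i$ and $j$. If $x\in B\setminus A$, the columns of $Z$ through $\{i,x\}$ and $\{j,x\}$ connect $i$ to $j$ while avoiding $A$. This gives a cycle, so $B\subseteq A$.

Each column of size at least two is therefore kept or split. The diagonal of $ZZ^T$ then determines the singletons. Conversely, every replacement described in part 1 preserves $ZZ^T$.

In a split, every object lies in at least two members. If all lie in at least three, the costs sum to at least $2l$. Otherwise some object lies in exactly two members, of sizes $a+1$ and $b+1$, where $a,b\ge1$ and $a+b=l-1$. The remaining members must be the $ab$ pairs joining the two sides. The costs then sum to $2ab+1\ge2l-3$. Equality holds exactly when $\min\{a,b\}=1$, which gives the stated cost vector. ∎

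*Proof of Theorem 2.* Put $\delta=2\delta_p$ and $s=\lceil400\log p\rceil$.

**Step 1 (Large columns are free).** Assume that $\alpha=o(p/\log p)$. By (F1), there are at most $p/4$ columns w.h.p. There is also no column of rate above $1-\delta$ w.h.p., since $\alpha\delta\to0$.

By Lemma 5 and the Mecke formula, the probability that there are at most $p/4$ columns and some core column has rate in $[\delta,1-\delta]$ is at most $2p^{-2}\alpha\log(1/\delta)=o(1)$. Finally, the mean number of columns with rate below $\delta$ and size above $s$ is at most

$$\alpha\binom ps\delta^s\le\alpha(e/10)^s=o(1).$$

Thus, w.h.p., every column of size above $s$ is free.

**Step 2 (Counting configurations).** By (3), the mean number of columns of size at most $t$ containing $d\ge1$ given objects is at most

$$\sum_{l\le t}\frac\alpha l\Big(\frac lp\Big)^d\le\alpha\Big(\frac tp\Big)^d.$$

Consider a bipartite graph with $v$ object vertices, $f$ column vertices, $q$ edges and no isolated vertices. Its mean number of copies in the incidence graph of the columns of size at most $t$ is at most

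$$p^v\alpha^f(t/p)^q.\tag{S4}$$

**Step 3 (Parts 1 and 2).** Fix $m\ge3$ and suppose that $\alpha/p^{1-1/(2m-2)}\to c\in(0,\infty)$. The cases $c=0$ and $c=\infty$ will then follow from (F4). Put $\mu=\alpha/p$, so that $\mu\to0$ and $\alpha\mu^{2m-3}\to c^{2m-2}$.

By (S4), the mean number of cycles among the columns of size at most $s$ is at most $\sum_{l\ge2}(\alpha s^2/p)^l=o(1)$. We may thus apply Lemma 6 after deleting the larger columns, which are free by Step 1. It follows that, w.h.p., all factorizations agree on columns of size at least $m$ if and only if no column with size in $[m,s]$ is splittable.

The $N_i$ are independent $\mathrm{Poisson}(\mu)$ variables, independent of the other columns. For $t\ge l\ge3$, the mean number of columns $A$ of size $l$ with $\sum_{i\in A}N_i\ge t$ is at most

$$\frac\alpha l\cdot\frac{(l\mu)^t}{t!}\le\alpha(e\mu)^t.\tag{S5}$$

Apply this with $t=2l-3$ for every $l>m$, and with $t=2m-2$ for $l=m$. The resulting sum is $O(\alpha\mu^{2m-2})=o(1)$. By Lemma 6, w.h.p. the splittable columns of size at least $m$ are exactly the columns of size $m$ on which $(N_i)$ is a permutation of $(m-2,1,\dots,1)$. Let $Y_p$ count the latter columns.

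Let $U_t=\#\{i:N_i=t\}$. For $1\le t\le m-2$, this is binomial with mean asymptotic to $p\mu^t/t!\to\infty$. Its ratio to this mean therefore tends to one in probability. Given the singletons, $Y_p$ is Poisson. Its conditional mean converges in probability as follows:

$$\frac{\alpha\binom{U_1}{3}}{3\binom p3}\to\frac{c^4}3\quad(m=3),\qquad\frac{\alpha U_{m-2}\binom{U_1}{m-1}}{m\binom pm}\to\frac{c^{2m-2}}{(m-2)!}\quad(m\ge4).$$

This proves part 2.

For $m=3$, condition on $Y_p$ and the singletons. The counted triples are then independent uniform triples among $U_1$ objects. Since $U_1\to\infty$ in probability and $Y_p$ is tight, they are disjoint w.h.p. Each triple has exactly one split, so there are exactly $2^{Y_p}$ factorizations w.h.p. This proves part 1.

**Step 4 (Recovery when $\alpha=o(p/\log p)$).** Call a feature matrix *regular* if

- (a) all its columns of size above $s$ are free, and
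- (b) no set $B$ with $3\le|B|\le s$ has all its pairs covered by columns that differ from $B$ and have size at most $|B|$.

A similarity matrix has at most one regular factorization. Indeed, take two and cancel their common columns, with multiplicity. By (a) and Lemma 1, all remaining columns have size at most $s$. If a largest remaining column has size at least three, it violates (b) for the other matrix. A matrix with columns of size at most two can be read off its similarity matrix, so no columns remain.

It suffices to show that $Z$ is regular w.h.p. Property (a) is Step 1. A violation of (b) with $|B|=3$ gives a six-cycle among columns of size at most three. By (S4), this has probability $O((\alpha/p)^3)=o(1)$.

Consider a violation with $|B|\ge4$. No covering column contains all of $B$. There are two cases.

- Some covering column contains three objects $i,j,k$ of $B$. Take $x\in B$ outside it, and the $f'\le3$ distinct columns chosen to cover $\{x,i\}$, $\{x,j\}$ and $\{x,k\}$. This gives a subgraph with $v=4$, $f=f'+1$ and $q=f'+6$.
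- No covering column contains three objects of $B$. Any four objects of $B$ then give a subgraph with $v=4$, $f=6$ and $q=12$.

There are finitely many such graphs, and all satisfy $v+f+1\le q\le12$. Since $\alpha\le p$, (S4) bounds their total probability by $O(s^{12}/p)=o(1)$. Hence $P_{\rm rec}\to1$.

**Step 5 (Failure of recovery).** By (F4), it suffices to take $\alpha=cp$ with $c>0$ fixed. Let $\tau$ be a uniform triple, independent of $Z$. Let $\mathcal G_1(\tau)$ consist of its three pairs, and let $\mathcal G_2(\tau)$ consist of $\tau$ and its three singletons. Let $Q_i$ be the law of $Z$ with the columns $\mathcal G_i(\tau)$ added.

The two augmented matrices are different and have the same similarity matrix. If $\mathcal E$ is the set of matrices on which a given rule errs, then

$$Q_1(\mathcal E)+Q_2(\mathcal E)\ge1.$$

By (2), the density $f_i$ of $Q_i$ with respect to the prior satisfies

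$$f_i=E_\tau\prod_{A\in\mathcal G_i(\tau)}\frac{N_A}{\alpha\lambda(A)},\qquad Ef_i^2=E_{\tau,\tau'}\prod_{A\in\mathcal G_i(\tau)\cap\mathcal G_i(\tau')}\Big(1+\frac1{\alpha\lambda(A)}\Big),$$

where $\tau'$ is an independent copy of $\tau$.

By (3), each factor in the last product is $O(p^{|A|-1})$. When $|\tau\cap\tau'|=t$, the product is $O(p^t)$ for both values of $i$. This event has probability $O(p^{-t})$. Hence $Ef_i^2\le C$ for a constant $C$ depending only on $c$. The Cauchy–Schwarz inequality gives $1\le2\sqrt{C\,P(Z\in\mathcal E)}$, so $P_{\rm rec}\le1-1/(4C)$. ∎

### S6 Proof of Theorem 3

**Part 1.** A set $A$ of size $l$ is obtained if its leaf edges all carry mutations and the paths to $A^c$ carry none. Since $S(A^c)\le p-l$,

$$P_\pi(A)\ge(\eta_0\pi)^l(1-\pi)^{p-l}.$$

Thus $Z$ can be coupled to contain all columns of size at most three of an IBP with mass $\eta_0^3\alpha$. For every fixed $c$, this mass eventually exceeds $cp^{3/4}$. By Step 3 of Section S5, $Z$ then contains a triple and its three singletons with probability at least $1-e^{-c^4/3}-o(1)$. Letting $c\to\infty$ proves the claim.

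**Part 2, identifiability.** Call a column *marked* if its mutation process hits the stem of the ingroup. A marked column of rate $\pi$ contains the ingroup and has independent $\mathrm{Bernoulli}(\pi)$ entries on the outgroup. The rates of marked columns have intensity $\alpha(1-\sqrt{1-\pi})/\pi$, which lies in $[\alpha/2,\alpha]$.

Since $\alpha\delta_r\to0$, all marked columns have rates in $[\delta_r,1-\delta_r]$ w.h.p. By (F1), at most $r/4$ columns meet the outgroup w.h.p. Apply Lemma 5 to the outgroup rows, ignoring the columns that vanish there. Since $\alpha r^{-2}\to0$, the Mecke formula shows that all marked columns are free w.h.p.

Given no mutation on the ingroup stem, the entries are independent with success probabilities in $[\pi/2,\pi]$. The argument of Step 1 in Section S5 therefore shows that all unmarked columns of rate at least $\delta=2\delta_p$ are free w.h.p.

It remains to consider unmarked columns of rate below $\delta$. The mean number containing two given objects is at most $\alpha\delta^2$. The mean number of cycles in their incidence graph is thus at most $\sum_{l\ge2}(p\alpha\delta^2)^l=o(1)$.

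A given $l$-set occurs as an unmarked column with intensity at most

$$\alpha\int_0^1\pi^{l-1}(1-\pi)^{(p-l)/2}d\pi\le\frac{2^l\alpha}{l\binom pl}.$$

As in (S5), the mean number of splittable columns is at most

$$\sum_{l\ge3}\alpha(4e\alpha/p)^{2l-3}=O(\alpha^4/p^3)=o(1).$$

Lemmas 1 and 6 give $P_{\rm id}\to1$.

**Part 2, failure of recovery.** By (F4), we may assume that $\alpha\le r^2$. Reveal every column except the marked columns with rate in $[1/3,2/3]$, and reveal the number $K$ of these hidden columns. This can only help recovery. We have $\alpha/7\le K\le\alpha$ w.h.p.

Given $K$, the hidden columns are independent of one another and of the revealed columns. Each takes any given value with probability at most $(2/3)^r$. Any given multiset of them therefore has probability at most $K!(2/3)^{rK}$.

Their similarity matrix is determined by $K$ and its outgroup block, so it takes at most $(K+1)^{r^2}$ values. The conditional probability of recovery is thus at most

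$$(K+1)^{r^2}K!\,(2/3)^{rK}\le\exp\big\{r^2\log(r^2+1)+2K\log r-rK\log(3/2)\big\}.$$

This tends to zero because $K/(r\log r)\to\infty$. ∎

### S7 Proof of Corollary 1

By (1), a posterior draw is a randomized function of $Z^*Z^{*T}$. This proves the upper bound.

For the converse, let $K$ be the number of columns of $Z^*$. Given $Z^*$, every coordinate of $x_i$ has variance at most $K+1$. Products of two coordinates are therefore subexponential with norm $O(K+1)$. By Bernstein's inequality and a union bound, rounding the entries of $X^TX/n-I_p$ gives $Z^*Z^{*T}$ except with conditional probability at most

$$2p^2\exp\{-c_0n/(K+1)^2\},$$

where $c_0>0$ is an absolute constant. By (F1), $EK\le\bar\alpha(1+\log p)$, so this bound tends to zero in probability.

Since $P_{\rm rec}\to1$, applying an optimal rule to the rounded matrix gives an estimator $\hat Z(X)$ with $P(\hat Z\ne Z^*)\to0$. If $Z$ is a posterior draw, then $(X,Z)$ and $(X,Z^*)$ have the same law. Therefore

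$$E[\Pi(Z\ne Z^*\mid X)]\le2P(\hat Z\ne Z^*)\to0.\qquad∎$$
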